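\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bX}{{\mathbf X}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Pnp}{\mathcal{P}^{\mathrm{np}}(s)}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\Regret}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}

\title{\bf Short Proofs for Online Treatment Selection:\\ False Discovery Control and Minimax Regret}
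\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Partial-Feedback Adaptive Individualized Treatment Selection (PAITS), the online procedure of Gu, Zhao, Sun and Xia (2026), and give a short, self-contained proof of their main theorem on false discovery rate (FDR) control. Score estimation, estimated feedback and randomized exploration enter the proof through one number, the probability that any of them alters the current round. One telescoping sum then controls the selection cutoff, and one algebraic identity controls the false discovery proportion. The argument gives the original rate under fewer assumptions, in expectation and at every horizon, so the rate also applies to the FDR itself. The regret upper bound follows in a few lines. We further obtain their minimax lower bound from a two-point test, without a hypercube of alternatives.
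\end{abstract}

\section{Introduction}
\label{sec:intro}

Many decision rules are learned while they are in use. A news service adjusts its recommendations as clicks arrive \citep{li2010}, and an adaptive trial adjusts its allocation as patients respond \citep{villar2015}. In both cases an action reveals only its own outcome. When an unsuccessful treatment is costly, it is natural to limit the expected fraction of treated individuals who fail to reach a benchmark. This fraction is a false discovery rate \citep{bh1995,jin2023}.

\citet{gu2026} introduced PAITS for this task. The procedure estimates each individual's probability of failure, treats when the estimate is below a cutoff, and moves the cutoff in response to the observed outcome. Their main theorem states that the false discovery proportion (FDP) converges to the nominal level and that the treated fraction converges to that of an oracle, both at an explicit rate. They also prove upper and lower bounds on assignment regret.

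Three features complicate the analysis. The score used for selection is estimated. The feedback used to move the cutoff is also estimated, since the benchmark is unknown. Finally, some individuals are assigned at random to keep the estimators learning. The estimation errors are assumed to be small only on average over time.

In this paper, we handle the three features together. Decisions and feedback are binary, so a small estimation error usually changes nothing: on most rounds PAITS does exactly what it would do, at its current cutoff, with full knowledge and no exploration. We bound the probability of the remaining rounds and use nothing about them except that the update is bounded. The rest of the proof takes about one page.

\subsection{Related Work}
\label{subsec:related}

The closest work is \citet{gu2026}, to whom the model, the procedure and the three theorems reproved here are due. Theirs is the only earlier proof of these theorems that we know. For FDR control, they differentiate a conditional mean to obtain a contraction and decompose the drift of the cutoff into selection and feedback errors. They then unroll a mean-square recursion and bound the resulting sums of products by integrals. The FDP is treated on an event where its denominator is large, and a separate limiting argument gives the FDR. We retain two of their steps: the one-step mean-square inequality and the comparison with the oracle counts.

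The cutoff update descends from adaptive conformal inference \citep{gibbs2021} and its versions with decaying steps \citep{angelopoulos2024} and with selection \citep{humbert2025}. \citet{wang2026} study such updates when the binary feedback is corrupted. These papers analyze different recursions, and we use none of their results. The oracle rule comes from the local FDR literature \citep{sun2007}.

Our tools from stochastic approximation \citep{robbins1951} are standard. The one-step inequality for a projected iterate appears in \citet{nemirovski2009}, and absorbing a bias into the contraction is common practice \citep{ajalloeian2020}. Weighting such inequalities so that they telescope is the method of \citet{hazan2007} and \citet{lacoste2012} for steps of order $1/t$; \citet[Appendix~D.5]{zhang2026} use it with biased gradients. We apply it to steps of order $t^{-\zeta}$. The passage from score error to regret is the margin argument for plug-in rules \citep{audibert2007}, which \citet{gu2026} also use.

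The conflict between regret and estimation accuracy is studied by \citet{simchi2023} and \citet{ma2026}. The latter compare a base model with its least explored perturbation, as in classical bandit lower bounds \citep[Chapter~15]{lattimore2020}, and cover confidence intervals in H\"older bandits. Our lower bound uses the same averaging principle. From \citet{gu2026} we take the linear score and the idea of perturbing the outcome laws without changing that score.

\subsection{Our contributions and paper organization}
\label{subsec:contributions}

First, we simplify the proof of the main theorem, Theorem~1 of \citet{gu2026}. A union bound accounts for all three sources of error at once. The recursion for the cutoff is summed directly, so no products of contraction factors arise. An exact identity removes the need to control the denominator of the FDP. The resulting bound holds in expectation at every horizon, and it needs neither monotone step sizes nor the restriction $\zeta>1/2$.

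Second, we simplify the proof of their minimax lower bound. We use one base distribution, one bump whose center is integrated out, and one test. This replaces a hypercube of alternatives, two packings of cubes, a spatial cutoff function, and cellwise sign tests at a random time. Together with the regret upper bound, it recovers their minimax optimality result.

As in the original theorems, the accuracy of the nuisance estimators is a hypothesis. Its verification for particular estimators is a separate result \citep[Appendix~B]{gu2026}, which we neither use nor reprove.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:method} describes the procedure. Section~\ref{sec:theory} states the results and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains all proofs; the main theorem needs only Sections~\ref{app:oracle} and~\ref{app:fdr}.

\section{Problem Formulation and Performance Criteria}
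\label{sec:problem}

This section and the next recall the framework of \citet{gu2026}.

\subsection{Sequential treatment assignment}

Units $(\bX_t,Y_t(0),Y_t(1))$, $t\ge1$, are independent copies of a vector $(\bX,Y(0),Y(1))$ of covariates and potential outcomes. Unit $t$ receives $A_t\in\{0,1\}$, where $1$ means treatment, and reveals $Y_t(A_t)$. An independent historical sample is available at the start. It consists of $n_{\mathrm{hist}}$ units from the same population, each treated independently with probability $\pi\in(0,1)$.

Let $\cF_{t-1}$ be generated by the historical sample and by all observations and randomization before round $t$. Unit $t$ is independent of $\cF_{t-1}$. A procedure is \emph{nonanticipating} if it chooses $A_t$ from $\cF_{t-1}$, $\bX_t$ and fresh randomization.

There are two nuisance functions. The \emph{control reference} $b_0(\bx)$ is a summary, such as the mean, of the law of $Y(0)$ given $\bX=\bx$. The second is the conditional distribution function $F_1(\cdot\mid\bx)$ of $Y(1)$. The null indicator and the \emph{local null risk}, or score, are
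\[
 E_t=\ind\{Y_t(1)\le b_0(\bX_t)\},\qquad \ell(\bx)=F_1\{b_0(\bx)\mid\bx\}.
\]
We write $\ell_t=\ell(\bX_t)$, so that $\Ebb(E_t\mid\cF_{t-1},\bX_t)=\ell_t$.

\subsection{False discovery rate and regret}

The numbers of treatments and false discoveries, and the associated error rates, are
\[
 R_T=\sum_{t=1}^TA_t,\qquad V_T=\sum_{t=1}^TA_tE_t,\qquad
 \FDP_T=\frac{V_T}{R_T\vee1},\qquad \FDR_T=\Ebb(\FDP_T).
\]
For a level $\alpha\in(0,1)$, the oracle cutoff and assignment are
\begin{equation}
 \lambda^\star=\sup\big\{\lambda\in[0,1]:\Ebb[\ell(\bX)\mid\ell(\bX)\le\lambda]\le\alpha\big\},
 \qquad A_t^\star=\ind\{\ell_t\le\lambda^\star\}.
 \label{eq:oracle}
\end{equation}
The predictable and expected gap-weighted regrets are
\[
 \widehat{\Regret}_T=\sum_{t=1}^T\Ebb\big[\,|\ell_t-\lambda^\star|\,|A_t-A_t^\star|\;\big|\;\cF_{t-1}\big],
 \qquad \Regret_T=\Ebb\,\widehat{\Regret}_T.
\]

\section{The PAITS Procedure}
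\label{sec:method}

\subsection{Selection, exploration and cutoff update}

At round $t$, PAITS holds a cutoff $\lambda_t\in[\alpha,1]$ and estimators $\widehat b_{0,t}$ and $\widehat F_{1,t}$, all $\cF_{t-1}$-measurable. It computes
\[
 \widehat\ell_t=\widehat F_{1,t}\{\widehat b_{0,t}(\bX_t)\mid\bX_t\},
 \qquad G_t=\ind\{\widehat\ell_t\le\lambda_t\}.
\]
It draws fresh variables $B_t\sim\operatorname{Bernoulli}(\varepsilon_t)$ and $Z_t\sim\operatorname{Bernoulli}(\pi_{\mathrm{exp}})$, where $\varepsilon_t=\varepsilon_0t^{-\chi}$ and $\varepsilon_0,\chi,\pi_{\mathrm{exp}}\in(0,1)$, and sets
\[
 S_t=(1-B_t)G_t,\qquad A_t=S_t+B_tZ_t.
\]
With $\Pi_{[\alpha,1]}$ denoting projection onto $[\alpha,1]$ and $\eta_t>0$ a step size, the next cutoff is
\begin{equation}
 \lambda_{t+1}=\Pi_{[\alpha,1]}(\lambda_t-\eta_t\xi_t),\qquad
 \xi_t=S_t(\widehat E_t-\alpha),\qquad
 \widehat E_t=\ind\{Y_t(1)\le\widehat b_{0,t}(\bX_t)\}.
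 \label{eq:update}
\end{equation}
We define $\widehat E_t$ on every round. The procedure uses it only when $S_t=1$, and then it is observed.

\subsection{Clean rounds}

Let $I_t=\ind\{\ell_t\le\lambda_t\}$ be the decision that the true score gives at the current cutoff of PAITS.

\begin{definition}[Clean round]
\label{def:clean}
Round $t$ is \emph{clean} if $B_t=0$, $G_t=I_t$ and $\widehat E_t=E_t$. We write
\[
 u_t=\Pbb(\text{round $t$ is not clean}\mid\cF_{t-1}).
\]
\end{definition}

On a clean round, the assignment and the update direction are
\begin{equation}
 A_t=I_t,\qquad \xi_t=I_t(E_t-\alpha).
 \label{eq:clean}
\end{equation}
Given the cutoff, neither expression involves the estimators or the exploration.

\section{Theoretical Guarantees}
\label{sec:theory}

We treat FDR control and the regret upper bound first, and then the lower bound. Theorems~1--3 and Corollaries~1--2 are numbered like their counterparts in \citet{gu2026}.

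\subsection{FDR control and regret bounds}

\begin{assumption}[Local density]
\label{ass:density}
There are $\delta_U,C_U\in(0,\infty)$ such that, for $P_X$-almost every $\bx$, the law of $Y(1)-b_0(\bX)$ given $\bX=\bx$ has a density that is at most $C_U$ on $[-\delta_U,\delta_U]$.
\end{assumption}

\begin{assumption}[Score regularity]
\label{ass:score}
The variable $\ell(\bX)$ has distribution function $H$ and a density $h\le\overline h<\infty$, with $H(\alpha)>0$. There is $\lambda_+\in(\alpha,1)$ such that $h$ is continuous and positive on $[\alpha,\lambda_+]$ and $\Ebb[\ell(\bX)\mid\ell(\bX)\le\lambda_+]>\alpha$.
\end{assumption}

\begin{assumption}[Step sizes]
\label{ass:steps}
The $\eta_t$ are deterministic, and $c_\eta t^{-\zeta}\le\eta_t\le C_\eta t^{-\zeta}$ for all $t\ge t_\eta$, for some $\zeta\in(0,1)$ and positive constants $c_\eta,C_\eta,t_\eta$.
\end{assumption}

The first two assumptions are those of \citet{gu2026}. The third weakens their Assumption~4, which also asks that $\eta_t$ be nonincreasing and that $\zeta>1/2$. Their H\"older assumption is needed only in Section~\ref{subsec:minimax}.

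The conditional mean of $I_t(E_t-\alpha)$ given $\cF_{t-1}$ is $g(\lambda_t)$, where
\[
 g(\lambda)=\Ebb\big[\{\ell(\bX)-\alpha\}\ind\{\ell(\bX)\le\lambda\}\big]=\int_0^\lambda(v-\alpha)h(v)\,dv.
\]
This function pulls the cutoff toward $\lambda^\star$.

\begin{proposition}[Oracle threshold]
\label{prop:oracle}
Under Assumption~\ref{ass:score}, $\lambda^\star\in(\alpha,\lambda_+)$, $g(\lambda^\star)=0$, and there is $\kappa>0$ such that
\begin{equation}
 (\lambda-\lambda^\star)g(\lambda)\ge\kappa(\lambda-\lambda^\star)^2,\qquad\lambda\in[\alpha,1].
 \label{eq:pull}
\end{equation}
\end{proposition}

The nuisance errors are
\begin{align*}
 \delta_{b,t}&=\operatorname*{ess\,sup}_{\bx\sim P_X}|\widehat b_{0,t}(\bx)-b_0(\bx)|,\\
 \delta_{F,t}&=\operatorname*{ess\,sup}_{\bx\sim P_X}\ \sup_{|y-b_0(\bx)|\le\delta_U}|\widehat F_{1,t}(y\mid\bx)-F_1(y\mid\bx)|.
\end{align*}
We summarize them by
\[
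 \delta_t=\delta_{F,t}+\max\{C_U,\delta_U^{-1}\}\,\delta_{b,t},
 \qquad
 \bar r_T^{\,2}=\frac1T\sum_{t=1}^T\Ebb(\delta_{b,t}^2+\delta_{F,t}^2).
\]
\citet{gu2026} assume that the time averages of $\Ebb\delta_{b,t}^2$ and $\Ebb\delta_{F,t}^2$ are $O(r_{b,T}^2)$ and $O(r_{F,T}^2)$. Their hypothesis therefore gives $\bar r_T=O(r_T)$ with $r_T=r_{b,T}+r_{F,T}$.

\begin{lemma}[Most rounds are clean]
\label{lem:clean}
Under Assumptions~\ref{ass:density} and~\ref{ass:score}, almost surely, $G_t\ne I_t$ implies $|\ell_t-\lambda_t|\le\delta_t$, and
\[
 u_t\le\varepsilon_t+(1+2\overline h)\delta_t.
\]
\end{lemma}

We can now state the main theorem.

\begin{theorem}[FDR control]
\label{thm:fdr}
Suppose Assumptions~\ref{ass:density}--\ref{ass:steps} hold, and let $\omega_T=\bar r_T+T^{-\zeta/2}+T^{-\chi}$. There is $C<\infty$ such that, for every $T\ge1$,
\begin{align}
 \frac1T\sum_{t=1}^T\Ebb(\lambda_t-\lambda^\star)^2&\le C\omega_T^2,
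 \label{eq:main-cutoff}\\
 \Ebb\Big|\frac{R_T}T-H(\lambda^\star)\Big|+\Ebb|\FDP_T-\alpha|&\le C\omega_T.
 \label{eq:main-fdp}
\end{align}
In particular, $|\FDR_T-\alpha|\le C\omega_T$. If $\bar r_T=O(r_T)$, then
\begin{equation}
 \max\Big\{\Big|\frac{R_T}T-H(\lambda^\star)\Big|,\ |\FDP_T-\alpha|\Big\}
 =O_{\Pbb}\Big(r_T+T^{-\zeta/2}+\frac1T\sum_{t=1}^Tt^{-\chi}\Big).
 \label{eq:main-op}
\end{equation}
If also $r_T\to0$, then the left side of \eqref{eq:main-cutoff} tends to zero and $\FDR_T\to\alpha$.
\end{theorem}

The last two sentences are the conclusions of Theorem~1 of \citet{gu2026}. The constant $C$ depends only on $C_U$, $\delta_U$, $\overline h$, $H(\alpha)$, $\kappa$ and the constants in Assumption~\ref{ass:steps}.

\begin{remark}
For convergence of the cutoff, \citet{gu2026} impose $r_T\to0$ at the start of their Appendix~A.2. The condition cannot be dropped: if $\widehat\ell_t\equiv1$ and $\lambda_1=\alpha$, the cutoff never moves.
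\end{remark}

\begin{corollary}[Convergence of the last cutoff]
\label{cor:last}
Under Assumptions~\ref{ass:density}--\ref{ass:steps}, if $\Ebb(\delta_{b,t}^2+\delta_{F,t}^2)\to0$, then $\Ebb(\lambda_t-\lambda^\star)^2\to0$.
\end{corollary}

The same estimates bound the regret.

\begin{theorem}[Regret upper bound]
\label{thm:regret}
Suppose Assumptions~\ref{ass:density}--\ref{ass:steps} hold, and let $\bar\eta_T$ and $\bar\varepsilon_T$ be the averages of $\eta_t$ and $\varepsilon_t$ over $t\le T$. There is $C<\infty$ such that, for every $T\ge1$,
\begin{align}
 \widehat{\Regret}_T&\le C\sum_{t=1}^T\{\delta_{b,t}^2+\delta_{F,t}^2+(\lambda_t-\lambda^\star)^2+\varepsilon_t\}\quad\text{a.s.},
 \label{eq:regret-path}\\
 \Regret_T&\le CT(\bar r_T^{\,2}+\bar\eta_T+\bar\varepsilon_T+T^{-1}).
 \label{eq:regret-mean}
\end{align}
The order in \eqref{eq:regret-mean} also holds for $\widehat{\Regret}_T$ in probability. If $\bar r_T\to0$, then $\Regret_T=o(T)$ and $\widehat{\Regret}_T=o_{\Pbb}(T)$.
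\end{theorem}

\subsection{Minimax regret under a learning requirement}
\label{subsec:minimax}

Fix $s>0$, put $k=\lceil s\rceil-1$, and let $\mathcal U$ be a bounded open convex neighborhood of $[0,1]^d$. For $f\in C^k(\mathcal U)$, define the seminorm
\[
 |f|_s=\max\Big\{\max_{1\le|\nu|\le k}\sup_{\mathcal U}|D^\nu f|,\
 \max_{|\nu|=k}\sup_{\bx\ne\bz}\frac{|D^\nu f(\bx)-D^\nu f(\bz)|}{\|\bx-\bz\|^{s-k}}\Big\},
\]
omitting the first entry if $k=0$. The H\"older class $\mathcal H^s(L)$ consists of the restrictions to $[0,1]^d$ of functions with $\sup_{\mathcal U}|f|\le L$ and $|f|_s\le L$.

The model class $\Pnp$ consists of the laws with the following properties. The covariate has a density on $[0,1]^d$ with values in $[c_X,C_X]$. The reference is $b_0(\bx)=\Ebb\{Y(0)\mid\bX=\bx\}$, and $Y(0)-b_0(\bX)$ is conditionally sub-Gaussian with variance proxy $\sigma^2$. The functions $b_0$ and $F_1(y\mid\cdot)$, $y\in\mathbb R$, belong to $\mathcal H^s(L)$. Assumptions~\ref{ass:density} and~\ref{ass:score} and inequality~\eqref{eq:pull} hold with common constants.

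We fix the constants as \citet[Lemma~4]{gu2026} do for their lower bound. Thus $L\ge1$, $\sigma^2\ge1$ and $0<c_X\le1\le C_X$, and the constants governing the score admit, under uniform covariates,
\begin{equation}
 \ell^\circ(\bx)=\alpha+\beta(x_1-1/4).
 \label{eq:linear-score}
\end{equation}
Here $\beta>0$ is fixed and small enough that $\sup_{\mathcal U}|\ell^\circ-\alpha|\le\min\{\alpha,1-\alpha\}/2$ and $|\ell^\circ|_s\le L/2$.

Consider a nonanticipating procedure $\cA$ with $\cF_{t-1}$-measurable nuisance estimators. For a fixed $C_0>0$, the learning requirement is
\begin{equation}
 \frac1T\sum_{t=1}^T\Ebb_P\,\delta_{b,t}^2\le C_0r_{b,T}^2,\qquad
 \frac1T\sum_{t=1}^T\Ebb_P\,\delta_{F,t}^2\le C_0r_{F,T}^2
 \qquad\text{for all }P\in\Pnp.
 \label{eq:learning}
\end{equation}
The constrained minimax regret $\mathfrak R_T(r_{b,T},r_{F,T})$ is the infimum of $\sup_{P\in\Pnp}\Regret_T(\cA,P)$ over procedures that satisfy \eqref{eq:learning} and have $\limsup_n\FDR_n\le\alpha$ under every $P\in\Pnp$. Write $n_{0,\mathrm{hist}}=(1-\pi)n_{\mathrm{hist}}$ and $n_{1,\mathrm{hist}}=\pi n_{\mathrm{hist}}$.

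\begin{theorem}[Regret lower bound]
\label{thm:lower}
There are a law $P_\circ\in\Pnp$ and constants $c,C_{\mathrm{hist}},r_0>0$, depending only on $C_0$ and the model class, with the following property. If $0<r_{b,T},r_{F,T}\le r_0$, then every procedure satisfying \eqref{eq:learning} has
\[
 \Regret_T(\cA,P_\circ)\ge
 c\Big[\big\{r_{b,T}^{-(2s+d)/s}-C_{\mathrm{hist}}n_{0,\mathrm{hist}}\big\}_+
 +\big\{r_{F,T}^{-(2s+d)/s}-C_{\mathrm{hist}}n_{1,\mathrm{hist}}\big\}_+\Big].
\]
Hence the same lower bound holds for $\mathfrak R_T(r_{b,T},r_{F,T})$.
\end{theorem}

Replacing the bracket by its minimum with $T$ gives Theorem~3 of \citet{gu2026}. In our version the regret is incurred at a single law, which depends on neither the horizon nor the prescribed accuracy.

\begin{corollary}[Minimax optimality]
\label{cor:minimax}
Let $n_{\mathrm{hist}}=O(1)$ and $\rho_T=(\log T)^{s/(2s+d)}T^{-s/(4s+d)}$. Run PAITS with $\chi=2s/(4s+d)$, $\zeta\in(1/2,1)$, and estimators that satisfy \eqref{eq:learning} with $r_{b,T}=r_{F,T}=\rho_T$ for all large $T$. Then, for all large $T$,
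\[
 \frac{c\,T^{\frac{2s+d}{4s+d}}}{\log T}\le\mathfrak R_T(\rho_T,\rho_T)
 \le\sup_{P\in\Pnp}\Regret_T(\mathrm{PAITS},P)
 \le C(\log T)^{\frac{2s}{2s+d}}\,T^{\frac{2s+d}{4s+d}}.
\]
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

We have given short proofs of the FDR, regret and minimax theorems for PAITS. The FDR theorem rests on three facts: most rounds are clean, the weighted squared error of the cutoff telescopes, and the error of the FDP is a bounded combination of the errors of two counts.

The proof may also help with variants of the procedure. Its three steps apply to any binary assignments and any recursion $\lambda_{t+1}=\Pi_{[\alpha,1]}(\lambda_t-\eta_t\xi_t)$ with $\xi_t\in[-\alpha,1-\alpha]$, provided that \eqref{eq:clean} fails with conditional probability at most $u_t$. Other exploration rules, occasional overrides of the assignment, and occasional misrecorded outcomes therefore require only a new bound on $u_t$. Exact FDR control at a finite horizon is not addressed by this argument.

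\clearpage
\appendix

\section{Proofs of the Theoretical Results}
\label{app:proofs}

The letter $C$ stands for finite constants that do not depend on $t$ or $T$.

\subsection{Oracle threshold and clean rounds}
\label{app:oracle}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
By Assumption~\ref{ass:score}, $g$ is continuous and nondecreasing on $[\alpha,1]$, has a positive derivative on $(\alpha,\lambda_+)$, and satisfies $g(\alpha)<0<g(\lambda_+)$. So it has exactly one zero in $[\alpha,1]$, located in $(\alpha,\lambda_+)$. This zero is $\lambda^\star$, because for $\lambda\ge\alpha$ the constraint in \eqref{eq:oracle} reads $g(\lambda)\le0$. The ratio $g(\lambda)/(\lambda-\lambda^\star)$, given the value $g'(\lambda^\star)$ at $\lambda^\star$, is continuous and positive on $[\alpha,1]$. Take $\kappa$ to be its minimum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
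Condition on $\cF_{t-1}$. Both claims are trivial if $\delta_t\ge1$. Otherwise $\delta_{b,t}<\delta_U$, so $\widehat b_{0,t}(\bX_t)$ lies almost surely in the window covered by Assumption~\ref{ass:density} and by $\delta_{F,t}$. Hence
\[
 \Pbb(\widehat E_t\ne E_t\mid\cF_{t-1},\bX_t)
 =\big|F_1\{\widehat b_{0,t}(\bX_t)\mid\bX_t\}-\ell_t\big|\le C_U\delta_{b,t}\le\delta_t,
\]
and $|\widehat\ell_t-\ell_t|\le\delta_{F,t}+C_U\delta_{b,t}\le\delta_t$. If $G_t\ne I_t$, then $\lambda_t$ lies between $\widehat\ell_t$ and $\ell_t$, so $|\ell_t-\lambda_t|\le\delta_t$. The last event has conditional probability at most $2\overline h\delta_t$. A union bound over the three conditions in Definition~\ref{def:clean} finishes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:fdr} and Corollary~\ref{cor:last}}
\label{app:fdr}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
Write
\[
 e_t=\lambda_t-\lambda^\star,\qquad a_t=\Ebb e_t^2\le1,\qquad p=H(\lambda^\star)\ge H(\alpha),\qquad
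 D_T^2=\frac1T\sum_{t=1}^T(\Ebb u_t^2+t^{-\zeta})\ge\frac1T.
\]
By Lemma~\ref{lem:clean}, $u_t^2+t^{-\zeta}\le C(\delta_{b,t}^2+\delta_{F,t}^2+t^{-m})$ with $m=\min\{2\chi,\zeta\}$. Since $T^{-1}\sum_{t\le T}t^{-m}\le T^{-m}/(1-\zeta)$, we have $D_T\le C\omega_T$. It is thus enough to prove \eqref{eq:main-cutoff} and \eqref{eq:main-fdp} with $D_T$ in place of $\omega_T$.

\medskip\noindent\textit{Step 1: telescope the cutoff error.}
The variables $\xi_t$ and $I_t(E_t-\alpha)$ lie in $[-\alpha,1-\alpha]$ and agree on a clean round. Hence $|\Ebb(\xi_t\mid\cF_{t-1})-g(\lambda_t)|\le u_t$. The projection in \eqref{eq:update} does not increase the distance to $\lambda^\star$, so $e_{t+1}^2\le(e_t-\eta_t\xi_t)^2$. By \eqref{eq:pull} and $2|e_t|u_t\le\kappa e_t^2+u_t^2/\kappa$,
\begin{equation}
 \begin{aligned}
 \Ebb(e_{t+1}^2\mid\cF_{t-1})
 &\le e_t^2-2\kappa\eta_te_t^2+2\eta_t|e_t|u_t+\eta_t^2\\
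 &\le(1-\kappa\eta_t)e_t^2+\eta_t(u_t^2/\kappa+\eta_t).
 \end{aligned}
 \label{eq:one-step}
\end{equation}
Put $c=\kappa c_\eta/2$. As $\zeta<1$, there is an integer $t_0\ge t_\eta$ with $t^\zeta-c\le(t-1)^\zeta$ for all $t\ge t_0$. For these $t$, take expectations in \eqref{eq:one-step} and multiply by $t^\zeta$. The coefficient of $a_t$ is at most $t^\zeta-2c\le(t-1)^\zeta-c$, and so
\[
 c\,a_t\le(t-1)^\zeta a_t-t^\zeta a_{t+1}+C(\Ebb u_t^2+t^{-\zeta}).
\]
When we sum over $t_0\le t\le T$, the first two terms on the right telescope to at most $t_0^\zeta$. Using $a_t\le1$ for $t<t_0$, we obtain
\begin{equation}
 \sum_{t=1}^Ta_t\le C(1+TD_T^2)\le CTD_T^2.
 \label{eq:sum}
\end{equation}
This proves \eqref{eq:main-cutoff}.

\medskip\noindent\textit{Step 2: count disagreements with the oracle.}
By \eqref{eq:clean}, if $A_t\ne A_t^\star$, then round $t$ is not clean or $\ell_t$ lies between $\lambda_t$ and $\lambda^\star$. The Cauchy--Schwarz inequality and \eqref{eq:sum} give
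\[
 \frac1T\sum_{t=1}^T\Pbb(A_t\ne A_t^\star)\le\frac1T\sum_{t=1}^T\Ebb\big(u_t+\overline h|e_t|\big)\le CD_T.
\]
The oracle counts $\sum_{t\le T}A_t^\star$ and $\sum_{t\le T}A_t^\star E_t$ are binomial with success probabilities $p$ and $\alpha p$, the latter because $g(\lambda^\star)=0$. Their standard deviations are at most $\sqrt T/2$. They differ from $R_T$ and $V_T$, respectively, by at most the number of disagreements. Therefore
\begin{equation}
 \Ebb\Big|\frac{R_T}T-p\Big|+\Ebb\Big|\frac{V_T}T-\alpha p\Big|\le CD_T+T^{-1/2}\le CD_T.
 \label{eq:counts}
\end{equation}

\medskip\noindent\textit{Step 3: pass to the ratio.}
We have $V_T=\FDP_T\cdot R_T$, including when $R_T=0$. Thus
\[
 p\,(\FDP_T-\alpha)=\Big(\frac{V_T}T-\alpha p\Big)-\FDP_T\cdot\Big(\frac{R_T}T-p\Big).
\]
Since $0\le\FDP_T\le1$, \eqref{eq:counts} yields $\Ebb|\FDP_T-\alpha|\le CD_T$, which completes the proof of \eqref{eq:main-fdp}.

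The remaining assertions follow from $|\FDR_T-\alpha|\le\Ebb|\FDP_T-\alpha|$, Markov's inequality, and $T^{-\chi}\le T^{-1}\sum_{t\le T}t^{-\chi}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:last}]
Fix $v>0$. Lemma~\ref{lem:clean} gives $\Ebb u_t^2\to0$. For all large $t$, we therefore have $\kappa\eta_t<1$ and, by \eqref{eq:one-step}, $a_{t+1}-v\le(1-\kappa\eta_t)(a_t-v)$. As $\sum_t\eta_t=\infty$, it follows that $\limsup_ta_t\le v$.
\end{proof}

\subsection{Regret bounds}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
If $B_t=0$ and $A_t\ne A_t^\star$, then $G_t\ne I_t$ or $I_t\ne A_t^\star$. In either case $|\ell_t-\lambda^\star|\le\delta_t+|e_t|$, using Lemma~\ref{lem:clean} for the first. This event has conditional probability at most $2\overline h(\delta_t+|e_t|)$. An exploratory round costs at most one, so
\[
 \Ebb\big[\,|\ell_t-\lambda^\star|\,|A_t-A_t^\star|\;\big|\;\cF_{t-1}\big]
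 \le\varepsilon_t+2\overline h(\delta_t+|e_t|)^2.
\]
Summing gives \eqref{eq:regret-path}. For \eqref{eq:regret-mean}, take expectations and apply \eqref{eq:sum}, together with $u_t^2\le C(\varepsilon_t+\delta_t^2)$ and $\sum_{t\le T}t^{-\zeta}\le t_\eta+T\bar\eta_T/c_\eta$. The other claims follow from Markov's inequality and $\bar\eta_T,\bar\varepsilon_T\to0$.
\end{proof}

\subsection{Minimax bounds}

We use two textbook inequalities \citep[Section~2.4]{tsybakov2009}. For probability measures $P\ll Q$ and any event $\mathcal E$,
\begin{equation}
 2\{P(\mathcal E)-Q(\mathcal E)\}^2\le\KL(P,Q)\le\int\Big(\frac{dP}{dQ}-1\Big)^2dQ.
 \label{eq:kl}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{Step 1: construct laws with a common score.}
Let $\theta=\min\{1-\alpha,C_U\delta_U\}/4$. Take smooth functions $b,f$ on $\mathcal U$ with
\begin{equation}
 |b|,|f|\le\min\{\delta_U,\theta\}/2,\qquad |b|_s,|f|_s\le L/2.
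 \label{eq:small}
\end{equation}
Under $P_{b,f}$, let $\bX$ be uniform on $[0,1]^d$, and let the potential outcomes be independent given $\bX=\bx$. Let $Y(0)\sim N(b(\bx),1)$, and let $Y(1)$ follow the mixture of three uniform laws given by
\[
 \begin{array}{c|ccc}
 \text{interval}&[-3\delta_U,-2\delta_U]&[\delta_U/2,\delta_U]&[2\delta_U,3\delta_U]\\ \hline
 \text{weight}&\ell^\circ(\bx)&\theta+f(\bx)&1-\ell^\circ(\bx)-\theta-f(\bx)
 \end{array}
\]
On $\mathcal U$ the first weight is positive, and the other two are at least $\theta/2$ because $1-\ell^\circ\ge2\theta$.

We check that $P_{b,f}\in\Pnp$. The reference is $b_0=b\in\mathcal H^s(L)$, and the control error is standard normal. The window $[b(\bx)-\delta_U,b(\bx)+\delta_U]$ meets only the middle interval, where the density is at most $3\theta/\delta_U\le C_U$. Each $F_1(y\mid\cdot)$ takes values in $[0,1]$ and has the form $c_0+c_1\ell^\circ+c_2f$ with $|c_1|,|c_2|\le1$, so it belongs to $\mathcal H^s(L)$. Finally, $F_1(y\mid\bx)=\ell^\circ(\bx)$ for $|y|\le\delta_U/2$, so the score is the function $\ell^\circ$ in \eqref{eq:linear-score}. It is uniform on $[\alpha-\beta/4,\alpha+3\beta/4]$. Hence Assumption~\ref{ass:score} holds with $\lambda_+=\alpha+\beta/2$, and $\lambda^\star=\alpha+\beta/4$. We record that
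\begin{equation}
 \ell(\bx)-\lambda^\star=\beta(x_1-1/2),\qquad
 F_1(\delta_U\mid\bx)=\ell^\circ(\bx)+\theta+f(\bx).
 \label{eq:readoff}
\end{equation}
Set $P_\circ=P_{0,0}$. Given $\bX=\bx$, the divergence of the law of $Y(0)$ under $P_\circ$ from its law under $P_{b,f}$ is $b(\bx)^2/2\le4b(\bx)^2/\theta$. For $Y(1)$, two weights change by $\pm f(\bx)$, so \eqref{eq:kl} bounds the divergence by $4f(\bx)^2/\theta$.

\medskip\noindent\textit{Step 2: test for one bump.}
Fix an arm $j\in\{0,1\}$. If $j=0$, put $r=r_{b,T}$ and $\mathcal Z=[1/8,1/4]^d$. If $j=1$, put $r=r_{F,T}$ and $\mathcal Z=[3/4,7/8]^d$. Choose a smooth $\psi:\mathbb R^d\to[0,1]$ with $\psi(0)=1$ that vanishes outside $[-1,1]^d$, and let $C_\psi$ be its seminorm $|\psi|_s$ computed over $\mathbb R^d$. For $\bz\in\mathcal Z$, define
\[
 \Delta=8\sqrt{C_0}\,r,\qquad w=(2C_\psi\Delta/L)^{1/s},\qquad
 \varphi_\bz(\bx)=\Delta\,\psi\{(\bx-\bz)/w\}.
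\]
Choose $r_0$ so that $r\le r_0$ ensures $w\le1/8$ and $\Delta\le\min\{\delta_U,\theta\}/2$. By scaling, $|\varphi_\bz|_s\le C_\psi\Delta w^{-s}=L/2$, so $\varphi_\bz$ satisfies \eqref{eq:small}. Let $P_\bz$ be $P_{\varphi_\bz,0}$ if $j=0$ and $P_{0,\varphi_\bz}$ if $j=1$. Write $\Pbb_\circ$ and $\Pbb_\bz$ for the laws of all data and randomization through round $T$ when $\cA$ is run under $P_\circ$ and $P_\bz$.

The procedure supplies an estimate of the perturbation:
\[
 \widehat\varphi_t=\widehat b_{0,t}\quad(j=0),\qquad
 \widehat\varphi_t=\widehat F_{1,t}(\delta_U\mid\cdot)-\ell^\circ-\theta\quad(j=1).
\]
Its error in the essential supremum norm on $[0,1]^d$ is at most $\delta_{b,t}$ or $\delta_{F,t}$, respectively. For $j=1$ this follows from \eqref{eq:readoff}, since $b_0=0$ under both laws. Let $W=T^{-1}\sum_{t\le T}\|\widehat\varphi_t\|_\infty$. As $\|\varphi_\bz\|_\infty=\Delta$, requirement \eqref{eq:learning} and the Cauchy--Schwarz inequality give
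\[
 \Ebb_\circ W\le\Delta/8,\qquad \Ebb_\bz|W-\Delta|\le\Delta/8.
\]
By Markov's inequality, the event $\{W\ge\Delta/2\}$ has probability at most $1/4$ under $\Pbb_\circ$ and at least $3/4$ under $\Pbb_\bz$. Thus $\KL(\Pbb_\circ,\Pbb_\bz)\ge1/2$ by \eqref{eq:kl}.

\medskip\noindent\textit{Step 3: integrate over the center.}
In the likelihood ratio of $\Pbb_\circ$ to $\Pbb_\bz$, the factors for covariates, randomization and assignments cancel, as do those for outcomes on arm $1-j$. Take logarithms, and condition each remaining term on everything observed before that outcome. Step~1 then gives
\begin{equation}
 \frac12\le\KL(\Pbb_\circ,\Pbb_\bz)\le\frac4\theta\,\Ebb_\circ\sum_{i:A_i=j}\varphi_\bz(\bX_i)^2,
 \label{eq:information}
\end{equation}
where $i$ runs over the historical units and the first $T$ online units.

For every $\bx$, we have $\int_{\mathcal Z}\varphi_\bz(\bx)^2\,d\bz\le\Delta^2(2w)^d$. The integral vanishes unless $x_1\le3/8$ when $j=0$, or $x_1\ge5/8$ when $j=1$. By \eqref{eq:readoff}, giving arm $j$ to an online unit in that region contradicts the oracle and costs at least $\beta/8$. Integrating \eqref{eq:information} over $\mathcal Z$, which has volume $8^{-d}$, therefore yields
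\[
 \frac{8^{-d}}2\le\frac4\theta\,\Delta^2(2w)^d
 \Big\{n_{j,\mathrm{hist}}+\frac8\beta\Regret_T(\cA,P_\circ)\Big\}.
\]
The product $\Delta^2w^d$ is a constant multiple of $r^{(2s+d)/s}$, and regret is nonnegative. Hence
\[
 \Regret_T(\cA,P_\circ)\ge2c\,\{r^{-(2s+d)/s}-C_{\mathrm{hist}}n_{j,\mathrm{hist}}\}_+
\]
for positive constants $c$ and $C_{\mathrm{hist}}$ that are the same for both arms. Averaging over $j\in\{0,1\}$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Let $\tau=(2s+d)/(4s+d)>1/2$. Since $\rho_T^{-(2s+d)/s}=T^\tau/\log T\to\infty$ and $n_{\mathrm{hist}}=O(1)$, Theorem~\ref{thm:lower} gives the first inequality. PAITS satisfies \eqref{eq:learning} by hypothesis and controls the asymptotic FDR by Theorem~\ref{thm:fdr}, which gives the second. The constant in \eqref{eq:regret-mean} depends only on $C_U,\delta_U,\overline h,\kappa$ and the step sizes, so it is uniform over $\Pnp$. The third inequality follows because $T\rho_T^2=(\log T)^{2s/(2s+d)}T^\tau$, $T\bar\varepsilon_T=O(T^\tau)$ and $T\bar\eta_T=O(T^{1/2})$.
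\end{proof}

\end{document}
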